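# A Short Proof of Linear Convergence of Common Proximal Methods for ℓ₁-Regularized Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tao, Boley and Zhang showed that ADMM, ISTA and FISTA eventually converge linearly on a LASSO problem whose solution is unique and strictly complementary. We give a short, self-contained proof that treats the three methods together. In each pass, an energy falls by at least a fixed multiple of the squared KKT residual. Near the solution, the last two residuals bound the energy, so it contracts every two passes. The proof needs no prior convergence theorem, no identification of the support and no eigenanalysis of the iteration. It also shows that strict complementarity is unnecessary, and it extends to cyclic coordinate descent (CD).

## 1 Introduction

Sparse models in statistics and signal processing are commonly fitted by adding an ℓ₁ penalty to a least squares loss. The result is the LASSO problem

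$$\min_{x\in\mathbb R^n}\; F(x)=\tfrac12\|Ax-b\|^2+\lambda\|x\|_1, \tag{1}$$

with data $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $\lambda>0$. Standard solvers include ADMM [Boyd *et al.*, 2011], ISTA [Daubechies *et al.*, 2004], FISTA [Beck and Teboulle, 2009] and CD. The main result of [Tao *et al.*, 2015a], their Theorem 3.2, is that the first three eventually converge linearly if the solution is unique and strictly complementary.

That theorem rests on the spectral analyses in [Boley, 2013; Tao *et al.*, 2015b]. Related treatments of FISTA-type methods appear in [Johnstone and Moulin, 2016; Liang *et al.*, 2017]. This approach starts from a global convergence theorem, shows that the signs of the iterates settle, and then studies the remaining linear recurrence. For FISTA the recurrence has second order, and its coefficients change at every pass.

A second approach combines descent with an error bound [Luo and Tseng, 1993; Bolte *et al.*, 2017]. Using polyhedral error bounds, it covers ISTA and ADMM even without uniqueness [Bello-Cruz *et al.*, 2018; van Treek *et al.*, 2025]. It also covers momentum bounded away from 1 [Wen *et al.*, 2017]. The momentum of FISTA tends to 1, however, and the rates obtained for FISTA from error bounds or quadratic growth in [Liu *et al.*, 2020; Aujol *et al.*, 2024] are polynomial. Closest in spirit to our argument are [Bao *et al.*, 2023; Li *et al.*, 2024], which get linear rates from a squared gradient term in the decrease of a Lyapunov function. They assume strong convexity, which fails for (1) when $n>m$.

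We follow the second approach, with classical ingredients that are credited where they occur. Our contribution is the observation that FISTA fits this approach if two passes are taken together. When the solution is unique, two consecutive residuals bound two consecutive errors, and hence the step between them. The momentum therefore needs no damping, and any values in $[0,1]$ will do. One elementary argument then proves both convergence and its linear rate. We have not found the resulting statement for FISTA, under uniqueness alone, in earlier work.

Sections 2 and 3 contain the proof. Section 4 extends it to CD, Section 5 tests the hypotheses on two examples, and Section 6 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, put $H=A^{\mathrm T}A$, and fix $L>0$ with $L\ge\|H\|_2$. A sequence *converges linearly* if its distance to its limit is $O(q^k)$ for some $q\in(0,1)$. This R-linear notion is the relevant one for FISTA, whose error can oscillate.

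### 2.1 Optimality condition

The subdifferential $\partial\|x\|_1$ consists of the vectors $\nu$ with $\|\nu\|_\infty\le1$ and $\nu^{\mathrm T}x=\|x\|_1$. For any such $\nu$ we call

$$g=Hx-A^{\mathrm T}b+\lambda\nu \tag{2}$$

a *residual at* $x$. The KKT condition says that a solution $x^*$ has residual $0$ for some $\nu^*\in\partial\|x^*\|_1$. Expanding the square in (1) gives, for every $h$,

$$F(x+h)-F(x)=g^{\mathrm T}h+\tfrac12\|Ah\|^2+\lambda\big(\|x+h\|_1-\nu^{\mathrm T}(x+h)\big). \tag{3}$$

The last two terms are nonnegative. In particular, $h=x^*-x$ gives

$$F(x)-F(x^*)\le\|g\|\,\|x-x^*\|. \tag{4}$$

The shrinkage operator is $\mathrm{Shr}_\sigma(w)_i=\operatorname{sign}(w_i)\max(|w_i|-\sigma,0)$. Coordinate by coordinate one sees that

$$z=\mathrm{Shr}_\sigma(w)\iff (w-z)/\sigma\in\partial\|z\|_1. \tag{5}$$

### 2.2 Uniqueness

Uniqueness enters only through the next lemma. It is a special case of the polyhedral error bound of [Robinson, 1981]. We prove it directly, by the familiar route through quadratic growth.

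**Lemma 2.1** *Suppose (1) has a unique solution $x^*$. There are $\epsilon,\kappa>0$ such that $\|x-x^*\|\le\kappa\|g\|$ whenever $g$ is a residual at $x$ and $\|g\|<\epsilon$.*

*Proof.* Take $r>0$ smaller than every nonzero $|x_i^*|$. Let $\mu$ be the minimum of $F(x^*+h)-F(x^*)$ on the sphere $\|h\|=r$. By compactness and uniqueness, $\mu>0$.

For $h$ on this sphere put $\phi(s)=F(x^*+sh)-F(x^*)$. Convexity gives $\phi(s)\ge\mu s$ for $s\ge1$. On $[0,1]$ the function $\|x^*+sh\|_1$ is affine in $s$, by the choice of $r$. There (3), taken at $x^*$ with $g=0$, gives $\phi(s)=\alpha s^2+\beta s$ with $\alpha,\beta\ge0$. Hence $\phi(s)\ge s^2\phi(1)\ge\mu s^2$ on $[0,1]$.

Write $x\ne x^*$ as $x^*+sh$ with $s>0$ and $\|h\|=r$. Then (4) yields $\mu\min(1,s)\le r\|g\|$. If $\|g\|<\epsilon:=\mu/r$, this forces $s<1$, and so $\|x-x^*\|=rs\le(r^2/\mu)\|g\|$. □

## 3 Convergence of ADMM, ISTA and FISTA

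### 3.1 Auxiliary Variables and Residuals

In pass $k\ge1$, each method forms a vector $w^{[k]}$ and splits it as

$$z^{[k]}=\mathrm{Shr}_{\lambda/\rho}(w^{[k]}),\qquad u^{[k]}=w^{[k]}-z^{[k]}.$$

Here $\rho>0$ is the penalty parameter for ADMM, and $\rho=L$ for ISTA and FISTA. By (5), $\rho u^{[k]}/\lambda\in\partial\|z^{[k]}\|_1$, so

$$g^{[k]}=Hz^{[k]}-A^{\mathrm T}b+\rho u^{[k]} \tag{6}$$

is a residual at $z^{[k]}$. Fix a solution $x^*$ and put $e^{[k]}=z^{[k]}-x^*$, $u^*=\lambda\nu^*/\rho$ and $w^*=x^*+u^*$. Subtracting the KKT condition from (6) gives

$$g^{[k]}=He^{[k]}+\rho(u^{[k]}-u^*). \tag{7}$$

**ADMM in Residual Form**

From arbitrary $z^{[0]},u^{[0]}$, ADMM computes

$$x^{[k+1]}=(H+\rho I)^{-1}\big[A^{\mathrm T}b+\rho(z^{[k]}-u^{[k]})\big],\qquad w^{[k+1]}=x^{[k+1]}+u^{[k]}.$$

For $k\ge1$ we have $w^{[k]}-w^{[k+1]}=z^{[k]}-x^{[k+1]}$, and therefore

$$g^{[k]}=(H+\rho I)(w^{[k]}-w^{[k+1]}). \tag{8}$$

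**FISTA and ISTA in Residual Form**

Let $\Delta^{[k]}=z^{[k]}-z^{[k-1]}$, with $z^{[0]}$ arbitrary and $\Delta^{[0]}=0$. Both methods compute

$$w^{[k+1]}=(I-H/L)\big(z^{[k]}+\tau^{[k]}\Delta^{[k]}\big)+A^{\mathrm T}b/L.$$

ISTA takes $\tau^{[k]}=0$. FISTA takes $\tau^{[k]}=(t^{[k]}-1)/t^{[k+1]}$, where $t^{[0]}=t^{[1]}=1$ and $t^{[k+1]}=\frac12\big(1+\sqrt{1+4(t^{[k]})^2}\big)$ for $k\ge1$. The proof uses only $0\le\tau^{[k]}\le1$. With $G=LI-H$, substitution in (6) gives

$$g^{[k+1]}=G\big(\tau^{[k]}\Delta^{[k]}-\Delta^{[k+1]}\big). \tag{9}$$

Write $\|v\|_G^2=v^{\mathrm T}Gv$. The matrix $G$ may be singular, but $0\preceq G\preceq LI$, so

$$\|Gv\|^2/L\le\|v\|_G^2\le L\|v\|^2. \tag{10}$$

### 3.2 Two Properties of the Energy

Define the nonnegative energy

$$E^{[k]}=\begin{cases}\|w^{[k+1]}-w^*\|^2&\text{for ADMM,}\\[2pt] 2\big(F(z^{[k]})-F(x^*)\big)+\|\Delta^{[k]}\|_G^2&\text{for ISTA and FISTA.}\end{cases}$$

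The decrease of the first is the classical Douglas–Rachford inequality [Lions and Mercier, 1979]. The second is the energy of the inertial proximal method [Alvarez, 2000], measured in the metric of the surrogate functional of [Daubechies *et al.*, 2004].

**Lemma 3.1** *For each method there are $c,C>0$ such that, for all $k\ge2$:*

(a). $E^{[k-1]}-E^{[k]}\ge c\,\|g^{[k]}\|^2$.

(b). $E^{[k]}\le C\big(\|g^{[k]}\|^2+\|e^{[k]}\|^2+\|e^{[k-1]}\|^2\big)$.

*Proof.* For ISTA and FISTA, abbreviate $p=\Delta^{[k]}$ and $v=\tau^{[k-1]}\Delta^{[k-1]}$, so that $g^{[k]}=G(v-p)$ by (9). Apply (3) at $z^{[k]}$ with $h=-p$, and then use (10):

$$\begin{aligned}2\big(F(z^{[k-1]})-F(z^{[k]})\big)&\ge2(p-v)^{\mathrm T}Gp\\&=\|p\|_G^2-\|v\|_G^2+\|p-v\|_G^2\\&\ge\|\Delta^{[k]}\|_G^2-\|\Delta^{[k-1]}\|_G^2+\|g^{[k]}\|^2/L.\end{aligned}$$

This is (a). By (4) and (10), $E^{[k]}\le2\|g^{[k]}\|\|e^{[k]}\|+L\|e^{[k]}-e^{[k-1]}\|^2$, which gives (b).

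For ADMM, abbreviate $e=e^{[k]}$, $f=u^{[k]}-u^*$ and $s=w^{[k]}-w^{[k+1]}$. Monotonicity of $\partial\|\cdot\|_1$ gives $e^{\mathrm T}f\ge0$. Comparing (7) with (8) gives $H(e-s)=\rho(s-f)$, hence $(e-s)^{\mathrm T}(s-f)\ge0$. The sum of these two inequalities is $s^{\mathrm T}(e+f)\ge\|s\|^2$. Therefore

$$E^{[k]}=\|e+f-s\|^2\le\|e+f\|^2-\|s\|^2=E^{[k-1]}-\|s\|^2.$$

Now (a) follows because $\|g^{[k]}\|\le(L+\rho)\|s\|$ by (8). Part (b) follows because $E^{[k]}\le\|e+f\|^2$ and $f=(g^{[k]}-He)/\rho$ by (7). □

### 3.3 Linear Convergence

The following statement contains Theorem 3.2 of [Tao *et al.*, 2015a].

**Theorem 3.2** *Let $x^*$ be the only solution of (1). For ADMM with any $\rho>0$, for ISTA and for FISTA, from any starting point, $(z^{[k]},u^{[k]},w^{[k]})$ converges linearly to $(x^*,u^*,w^*)$. The ADMM iterate $x^{[k]}$ also converges linearly to $x^*$.*

*If strict complementarity holds as well, meaning $|w_i^*|\ne\lambda/\rho$ for all $i$, then $\operatorname{sign}(z^{[k]})=\operatorname{sign}(x^*)$ for all large $k$.*

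*Proof.* Summing (a) shows that $\sum_k\|g^{[k]}\|^2<\infty$, so $g^{[k]}\to0$. By Lemma 2.1, $\|e^{[k]}\|\le\kappa\|g^{[k]}\|$ for all large $k$. Put $B=C(1+\kappa^2)/c$. For large $k$, (b) followed by two applications of (a) gives

$$E^{[k]}\le C(1+\kappa^2)\big(\|g^{[k]}\|^2+\|g^{[k-1]}\|^2\big)\le B\big(E^{[k-2]}-E^{[k]}\big).$$

Thus

$$E^{[k]}\le\frac{B}{1+B}\,E^{[k-2]}, \tag{11}$$

and $E^{[k]}\to0$ linearly. So do $g^{[k]}$ by (a), $e^{[k]}$ by Lemma 2.1, and $u^{[k]}-u^*$ by (7). The claims for $w^{[k]}=z^{[k]}+u^{[k]}$ and $x^{[k+1]}=w^{[k+1]}-u^{[k]}$ follow.

Finally, $x^*=\mathrm{Shr}_{\lambda/\rho}(w^*)$ by (5), and strict complementarity makes $\operatorname{sign}(\mathrm{Shr}_{\lambda/\rho}(\cdot))$ constant near $w^*$. □

This completes the proof of the main result. For the two methods without momentum, the error also contracts in every single pass.

**Proposition 3.3** *If the solution is unique, then $\|w^{[k]}-w^*\|$ for ADMM and $\|z^{[k]}-x^*\|$ for ISTA eventually shrink by a fixed factor less than 1 at each pass.*

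*Proof.* For ADMM we proved (b) without the term $e^{[k-1]}$, so (11) holds with $E^{[k-1]}$ on the right.

For ISTA write $e=e^{[k]}$ and $g=g^{[k]}=-G\Delta^{[k]}$. Identity (3) at $z^{[k]}$ with $h=-e$ gives $2g^{\mathrm T}e\ge\|Ae\|^2$. Hence, by (10),

$$L\|e^{[k-1]}\|^2\ge\|e-\Delta^{[k]}\|_G^2=\|e\|_G^2+2g^{\mathrm T}e+\|\Delta^{[k]}\|_G^2\ge L\|e\|^2+\|g\|^2/L.$$

The claim follows since $\|g\|\ge\|e\|/\kappa$ for large $k$. □

## 4 Convergence of CD

Assume that $A$ has no zero column, so that CD is defined. One pass sets, for $i=1,\dots,n$,

$$y_i^{[k]}=\frac1{H_{ii}}\,\mathrm{Shr}_\lambda\Big((A^{\mathrm T}b)_i-\sum_{j<i}H_{ij}y_j^{[k]}-\sum_{j>i}H_{ij}y_j^{[k-1]}\Big).$$

**Theorem 4.1** *If (1) has a unique solution, then CD converges to it linearly from any starting point.*

*Proof.* Let $U$ be the strict upper triangular part of $H$, and let $p=y^{[k]}-y^{[k-1]}$. By (5) and (2), $g^{[k]}=Up$ is a residual at $y^{[k]}$. By (3),

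$$F(y^{[k-1]})-F(y^{[k]})\ge-p^{\mathrm T}Up+\tfrac12p^{\mathrm T}Hp=\tfrac12\sum_iH_{ii}p_i^2\ge c\|g^{[k]}\|^2$$

for some fixed $c>0$. Thus $E^{[k]}=F(y^{[k]})-F(x^*)$ satisfies (a). By (4) it satisfies (b) with $e^{[k]}=y^{[k]}-x^*$. These are the only properties of the iteration used in Theorem 3.2 to show that $e^{[k]}\to0$ linearly. □

Remark: Theorem 4.2 of [Tao *et al.*, 2015a] assumes that the columns of $A$ on the support of $x^*$ are independent, and its proof uses strict complementarity. These conditions imply uniqueness, so that theorem is covered too. Indeed, if $x^*+h$ is also a solution, both nonnegative terms in (3) at $x^*$ vanish. Then $Ah=0$, and $h_i=0$ off the support because $|\nu_i^*|<1$ there. Hence $h=0$.

## 5 Examples

Both examples use $A=(1\;\;1)$ and $\lambda=L=2$. Neither is needed for the proofs above.

(a). *Uniqueness does not imply strict complementarity.* For $b=2$,

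$$F(x)-F(0)=\tfrac12(x_1+x_2)^2+2(\|x\|_1-x_1-x_2),$$

so $x^*=0$ is the only solution. Since $\nu^*=(1,1)$, strict complementarity fails in both coordinates. Theorem 3.2 still gives linear convergence.

(b). *Uniqueness cannot be dropped for the FISTA iterates.* For $b=4$, the solutions form the segment $x\ge0$, $x_1+x_2=2$. Put $\xi^{[k]}=z_1^{[k]}-z_2^{[k]}-2$ and $\eta=\xi^{[k]}+\tau^{[k]}(\xi^{[k]}-\xi^{[k-1]})$. Then $w^{[k+1]}=(3+\eta/2,\,1-\eta/2)$, so

$$\xi^{[k+1]}=\eta/2\ \text{ if }0\le\eta\le4,\qquad\xi^{[k+1]}=\eta\ \text{ if }-4\le\eta\le0.$$

From $z^{[0]}=(3,0)$, the values $\xi^{[0]},\dots,\xi^{[5]}$ are $1,\ 0.5,\ 0.25,\ 0.090,\ 0.010,\ -0.032$ to three decimals. Let $\zeta=\xi^{[5]}+(t^{[5]}-1)(\xi^{[5]}-\xi^{[4]})\approx-0.129$. Induction shows that for $k\ge5$ we have $\zeta<\xi^{[k]}<0$, $(t^{[k]}-1)(\xi^{[k]}-\xi^{[k-1]})=\zeta-\xi^{[k]}$, and

$$\xi^{[k+1]}-\zeta=\Big(1-\frac1{t^{[k+1]}}\Big)(\xi^{[k]}-\zeta)=\Big(\frac{t^{[k]}}{t^{[k+1]}}\Big)^2(\xi^{[k]}-\zeta).$$

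Since $k/2\le t^{[k]}\le k$, the difference $\xi^{[k]}-\zeta$ has exact order $k^{-2}$. The iterates drift along the solution segment and do not converge linearly.

## 6 Conclusion

On a LASSO problem with a unique solution, linear convergence of ADMM, ISTA, FISTA and CD follows from one elementary error bound and the decrease of an energy over two passes. Under strict complementarity, the settling of the signs is a consequence of convergence and plays no part in its proof. The constant in (11) is not sharp. For exact asymptotic rates and comparisons between the methods, the spectral analysis of Tao, Boley and Zhang remains the appropriate tool.
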